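# Max-Min Tree Partitioning for Every Number of Components

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** A max–min $q$-partition of a tree with $n$ nonnegatively weighted vertices splits it into $q$ connected components so that the lightest is as heavy as possible. The best known algorithm spends $O(n)$ time on each $q$. It is shown that after $O(n)$ preprocessing an optimal partition for any $q$ can be found in time $q\,n^{o(1)}$. The optimal values for all $q\le K$ are then obtained in time $O(n)+K\min(K,n^{2/3})\,n^{o(1)}$. In particular, all $n$ values take time $n^{5/3+o(1)}$ instead of $O(n^2)$. The algorithms are deterministic, and their operation bounds do not depend on the weights. Finally, for $K=\lfloor n^\kappa\rfloor$ with any fixed rational $\kappa\in(1/2,1]$, a polynomial improvement of the second bound is shown to imply that satisfiability of arbitrary Boolean formulas with $V$ variables and size $s$ can be decided in time $2^{(1-\delta)V}s^{O(1)}$ for some $\delta>0$.

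**KEY WORDS:** tree partitioning, max–min partition, parametric search, preprocessing, complexity analysis, satisfiability

## 1. Introduction

Let $T$ be a tree with $n$ vertices, each vertex $v$ carrying a weight $w(v)\ge 0$. The weight $W(S)$ of a set of vertices is the sum of their weights. Removing $q-1$ edges leaves a *$q$-partition* of $T$. A $q$-partition is *max–min* if its lightest component is as heavy as possible, and we write $W_q$ for the weight of that component. Thus $W_1\ge W_2\ge\dots\ge W_n$.

We consider two problems:

(a) *Partition on demand:* Preprocess $T$ so that a max–min $q$-partition can be produced for any $q$ supplied later.

(b) *The first $K$ values:* Compute $W_1,\dots,W_K$.

Perl and Schach [11] found a max–min partition with $k=q-1$ cuts in time $O(k^2\,\mathrm{rd}(T)+kn)$, where $\mathrm{rd}(T)$ is the radius of $T$. Megiddo [9] obtained $O(n\log^3 n)$ and Cole [3] obtained $O(n\log^2 n)$. Frederickson [5] showed that $W_q$ can be computed in $O(n)$ time for any one given $q$; a full account is given by Frederickson and Zhou [6]. We use this last result as a subroutine.

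Linear time cannot be improved for a single $q$ on a tree not seen before. To our knowledge, however, nothing better than repeating that algorithm was known for (a) and (b) on general weighted trees. This costs $O(n)$ per request in (a) and $O(Kn)$ in (b).

Time is measured on a random-access machine on which weights are added, subtracted and compared at unit cost. Logarithms are binary. Put
$$\gamma=2^{c_0\sqrt{\log n\,\log\log n}}=n^{o(1)},$$
where $c_0$ is a sufficiently large absolute constant.

**THEOREM 1.** *After $O(n)$ deterministic preprocessing, the value $W_q$ and the $q-1$ deleted edges of a max–min $q$-partition can be found deterministically in $O(q\gamma)$ time for any given $q$.*

**THEOREM 2.** *For any $K\le n$, the values $W_1,\dots,W_K$ can be computed deterministically in time $O(n+K\min(K,n^{2/3})\,\gamma)$.*

By Theorem 1, for fixed $\varepsilon>0$, the linear time previously needed for one partition suffices to list optimal partitions for *all* $q\le n^{1/2-\varepsilon}$. Theorem 2 concerns values only, since $K$ partitions have $\Theta(K^2)$ deleted edges in total. The next result gives evidence that its exponents are the right ones.

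**THEOREM 3.** *Fix a rational $\kappa\in(1/2,1]$ and $\varepsilon>0$, and let $K=\lfloor n^\kappa\rfloor$. Suppose that $W_1,\dots,W_K$ can be computed in time $O(K\min(K,n^{2/3})\,n^{-\varepsilon})$ for trees of maximum degree three with polynomially bounded integer weights. Then for some $\delta>0$, satisfiability of formulas over $\wedge,\vee,\neg$ with $V$ variables and size $s$ can be decided in time $2^{(1-\delta)V}s^{O(1)}$.*

Theorem 3 is a reduction, not an unconditional lower bound. It does not rely on the fixed-width Strong Exponential Time Hypothesis, whose refutation has been announced [10]. Its conclusion would cover, in particular, CNF formulas of unbounded width. Kundu et al. [8] list the nonexistence of such an algorithm for those formulas among the hypotheses not known to be ruled out.

Several of our tools come from earlier work. The bottom-up scan is that of [11]. Shrinking an interval until the scan is constant on it is parametric search [9]. Tabulating the cuts along a subpath, and treating a tree path by path, are ideas of [5, 6]. The closest precedent for Theorem 1 is the recursive $O(n+q^{1+\varepsilon})$ algorithm of Han, Narahari and Choi [7] for min–max partitioning of a *path*, and our recursion is in the same spirit. Formula satisfiability was used as a source of hardness by Abboud et al. [1]. Our reduction also uses the encoding of assignments by residues [13], order-preserving programs akin to those of [2], and the van der Corput sequence [4].

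Section 2 gives an algorithm that finds $W_q$ from a compressed description of $T$. Section 3 analyses it and constructs two such descriptions, which yield Theorems 1 and 2. Section 4 proves Theorem 3.

## 2. The Max–Min $q$-Partition Algorithm

Root $T$ at any vertex. Let $S$ be a rooted weighted tree with at most $n$ vertices, and let $\lambda\ge0$. The *scan* of $S$ at $\lambda$ visits sons before their father. At a vertex $v$ it forms the union of $\{v\}$ and the residual sets of the sons of $v$. If this union has weight at least $\lambda$, then $v$ is *cut*, the union is called a *piece*, and the *residual set* of $v$ is empty. Otherwise the union is the residual set of $v$. The weight of the residual set is the *residual* of $v$.

Let $f_S(\lambda)$ be the number of cut vertices and $R_S(\lambda)$ the residual set of the root. Write $f=f_T$. The *rank* of $S$ at $\lambda$ is
$$g_S(\lambda)=(n+1)f_S(\lambda)+|R_S(\lambda)|<(n+1)^2 .$$
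The scan only asks whether certain sums of weights are at least $\lambda$. Hence all these quantities are step functions of $\lambda$, constant on intervals of the form $(a,b]$.

**LEMMA 2.1.**

(i) *Every connected set of weight at least $\lambda$ contains a cut vertex. Hence $f_S(\lambda)$ is the largest number of disjoint connected sets of weight at least $\lambda$ in $S$. Moreover, $f(\lambda)\ge q$ if and only if $\lambda\le W_q$.*

(ii) *If $\lambda<\lambda'$ and $f_S(\lambda)=f_S(\lambda')$, then $R_S(\lambda')\subseteq R_S(\lambda)$. Hence $g_S$ is nonincreasing, and its value determines both $f_S$ and $R_S$.*

PROOF. (i) A connected set without cut vertices lies in the residual set of its top vertex. That vertex is not cut, so the set weighs less than $\lambda$. The second assertion follows because the pieces are disjoint connected sets of weight at least $\lambda$. In particular, $\lambda\le W_q$ implies $f(\lambda)\ge q$.

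Conversely, suppose $f(\lambda)\ge q$. List the cut vertices with descendants before ancestors, and delete the edges above the first $q-1$. This leaves $q-1$ pieces and a root component containing the $q$th piece. Hence $W_q\ge\lambda$.

(ii) We use induction on $S$. If the root is cut at $\lambda'$, there is nothing to prove. Otherwise let $S_1,S_2,\dots$ be the subtrees rooted at its sons. By (i),
$$f_S(\lambda')=\sum_i f_{S_i}(\lambda')\le\sum_i f_{S_i}(\lambda)\le f_S(\lambda).$$
Equality forces $f_{S_i}(\lambda')=f_{S_i}(\lambda)$ for every $i$, and it forces the root to be uncut at $\lambda$. The inclusions for the $S_i$ now give the inclusion for $S$. □

We next define the compressed description. Let $X$ be a set of *marked* vertices that contains the root and is closed under lowest common ancestors. The *skeleton* consists of $X$ and all ancestors of vertices in $X$. An unmarked skeleton vertex has exactly one son in the skeleton.

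A *segment* is either a single marked vertex or a maximal path of unmarked skeleton vertices. The segments form a rooted tree with $m\le 2|X|$ nodes. The son segments of a segment are all attached to its lowest vertex.

A complete subtree rooted at a nonskeleton son of a skeleton vertex $v$ is *pendant* at $v$. The *effective weight* of $v$ at $\lambda$ is $w(v)$ plus the residuals of the roots of its pendant subtrees.

A *frame* with *floor* $\lambda_0\ge 0$ consists of the tree of segments and the following tables for each segment $v_1,\dots,v_s$, numbered upward. The entries are functions of $\lambda>\lambda_0$.

1. $h(\lambda)$ is the number of cuts in the subtrees pendant at the segment.
2. $A_j(\lambda)$ is the total effective weight of $v_1,\dots,v_j$.
3. Suppose that $v_i$ is cut and the scan continues upward. Then $N_i(\lambda)$ is the number of cuts among $v_i,\dots,v_s$, and $E_i(\lambda)$ is the index of the last one.

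We require that each entry can be evaluated in $O(\log n)$ time. We also require a sorted list, of polynomial length, containing all breakpoints of the entries.

To *cross* a segment that receives total residual $r$ from its son segments, find by binary search the least $i$ with $r+A_i\ge\lambda$. If there is none, the segment has no cut and passes $r+A_s$ upward. Otherwise it has $N_i$ cuts and passes $A_s-A_{E_i}$ upward. Crossing all segments from the bottom up and adding the values $h$ evaluates $f(\lambda)$ in $O(m\log^2 n)$ time.

The search maintains an interval $J=(a,b]$. Let $g$ be a nonincreasing step function of the above kind and let $y$ be an integer. The *threshold* of $(g,y)$ on $J$ is the number $\mu\in[a,b]$ for which
$$\{\lambda\in J: g(\lambda)\ge y\}=(a,\mu].$$

Suppose that $g(b)<y$. To *resolve* a number $\nu$ against $(g,y)$, do nothing unless $a<\nu<b$. In that case set $a\leftarrow\nu$ if $g(\nu)\ge y$, and $b\leftarrow\nu$ otherwise. This preserves $a\le\mu<b$. Afterward the comparison $\lambda\le\nu$ has the same outcome for every $\lambda\in J$. A sorted list of polynomial length can be resolved by binary search with $O(\log n)$ evaluations of $g$.

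*Remark.* If resolutions have made $g$ constant on $J$, then $\mu=a$, because $g=g(b)<y$ throughout $J$.

Join each nonleaf segment to a son having the most descendants in the segment tree. This divides the segments into *chains*, and a path to the root meets at most $1+\log m$ chains [12]. The *level* of a chain is the number of chains above it. A *run* is a sequence of consecutive segments of one chain.

A run is *ready* on $J$ if its tables, and the residuals it receives from segments outside it, are constant on $J$. Add these residuals to the effective weights of the vertices receiving them. For $\lambda\in J$, the scan along the run is then the scan of one fixed weighted path. The rank of this path is the *rank of the run*. It is nonincreasing by Lemma 2.1, and for a run of $t$ segments it can be evaluated in $O(t\log^2n)$ time.

A ready run is *settled* if its rank is constant on $J$. Its number of cuts and its outgoing residual are then constant, and one evaluation at $b$ finds them. A run stays ready, or settled, when $J$ shrinks.

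A ready run can be settled by *bisection*. Keep integer bounds $\mathit{lo}$ and $\mathit{hi}$ on its rank over $J$, initially $0$ and $(n+1)^2$. In each round, put $y'=\lceil(\mathit{lo}+\mathit{hi})/2\rceil$ and compute the threshold $\nu$ of the run's rank and $y'$ by the procedure below. Then resolve $\nu$ against the pair that governs $J$, which is specified in each use.

If now $b\le\nu$, the rank is at least $y'$ throughout $J$, and we set $\mathit{lo}\leftarrow y'$. Otherwise $\nu\le a$, the rank is less than $y'$ throughout $J$, and we set $\mathit{hi}\leftarrow y'-1$. After $O(\log n)$ rounds the run is settled.

The integer $\rho\ge2$ below is fixed in Section 3.

**The Threshold Procedure**

The input is a run of $t$ segments with rank $g$, ready on $J$, and an integer $y$. The procedure works on a private copy of $J$, and its resolutions are against $(g,y)$.

1. If $g(b)\ge y$, return $b$.
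2. If $t=1$, let $r$ be the incoming residual. Resolve the sorted list $r+A_1,\dots,r+A_s$, and return $a$.
3. Let $\rho^{d-1}<t\le\rho^d$. Divide the run into at most $\rho$ runs of at most $\rho^{d-1}$ segments each.
4. Settle these runs by bisection, from the lowest to the highest. Return $a$.

**The Narrowing Algorithm**

The input is a frame with floor $\lambda_0\le W_q$. Resolutions are against $(f,q)$.

1. Set $J\leftarrow(\lambda_0,W(T)+1]$ and resolve the list of breakpoints of the tables.
2. Form the chains, and perform step 3 for each level, beginning with the deepest.
3. Settle all chains of the level by simultaneous bisection. In each round, compute one threshold for each unfinished chain, sort these numbers, resolve the sorted list, and update the bounds of each chain.
4. Return $a$.

**LEMMA 2.2.** *The Threshold Procedure returns the threshold of $(g,y)$ on $J$.*

PROOF. We use induction on $t$. Step 1 is correct because $g$ is nonincreasing. In the other cases it suffices, by the remark, to show that $g$ becomes constant.

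After step 2, the position of the first cut, or its absence, is the same throughout $J$. The tables are constant, so $g$ is constant too.

In step 4 the lowest run is ready, and each later run becomes ready once its predecessor is settled. The recursive calls are correct by induction, and they do not alter the caller's interval. At the end, each of the smaller runs has a constant number of cuts and a constant last cut, if any. Hence $g$ is constant. □

VALIDITY PROOF OF THE NARROWING ALGORITHM. By Lemma 2.1, $W_q$ is the threshold of $(f,q)$ on the initial interval, and $f(b)=0<q$. After step 1 all tables are constant on $J$.

A chain receives residuals only from the tops of deeper chains. It is therefore ready when its level is reached, and by Lemma 2.2 step 3 settles it. At termination, the number of cuts on every chain and every value $h$ are constant on $J$. So $f$ is constant, and the remark gives $a=W_q$. □

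## 3. Complexity Analysis of the Algorithm

We first bound the cost of the search and then construct the frames.

**LEMMA 3.1.** *On a frame with $m$ segments, the Narrowing Algorithm takes $O(m\gamma)$ time.*

PROOF. Let $p_d$ be the worst-case time per segment of the Threshold Procedure on runs of at most $\rho^d$ segments. Then $p_0=O(\log^3n)$.

In step 4, each smaller run is passed to $O(\log n)$ recursive calls. The rank of the whole run is evaluated $O(\rho\log n)$ times. Hence
$$p_d\le C\log n\,(p_{d-1}+\rho\log^2n),\qquad\text{and so}\qquad p_d\le\rho\,(C'\log n)^{d+3},$$
for absolute constants $C$ and $C'$.

Choose $d=\lceil\sqrt{\log n/\log\log n}\,\rceil$ and $\rho=\lceil n^{1/d}\rceil$, so that $m\le\rho^d$. The chains are disjoint, and each needs $O(\log n)$ thresholds. There are $O(\log n)$ levels, $O(\log n)$ rounds per level, and $O(\log n)$ evaluations of $f$ per round. The total time is $O(mp_d\log n+m\log^5n)=O(m\gamma)$. □

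*Frames with light components.* The *strict scan* at $\lambda$ cuts only when the weight exceeds $\lambda$. It coincides with the ordinary scan at values slightly above $\lambda$. By Lemma 2.1, the strict scan at $W_K$ makes fewer than $K$ cuts.

Define the frame $F_K$, with floor $W_K$, by marking these cut vertices, the root, and their lowest common ancestors. It has $O(K)$ segments. By Lemma 2.1(i), every component of $T-X$ weighs at most $W_K$, so for $\lambda>W_K$ no piece fits inside such a component. The tables are therefore constant:
$$h=0,\qquad (N_i,E_i)=(1,i),\qquad A_j=Z(v_j)-\sum_u Z(u).$$
Here $Z(v)$ is the weight of the complete subtree rooted at $v$. The sum runs over the skeleton sons $u$ of $v_1$ and is stored with the segment.

In $O(n)$ time we compute once the values $Z(v)$, the depths, a preorder numbering, and the heavy paths of $T$ stored as arrays. A lowest common ancestor, or the ancestor at a given distance, can then be found in $O(\log n)$ time. Thus the tables of $F_K$ need not be written out.

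Given the cuts of the strict scan, $F_K$ is built in $O(K\log n)$ time. Sort the cuts and the root in preorder, add the lowest common ancestors of consecutive vertices, and link each marked vertex to its nearest marked ancestor.

PROOF OF THEOREM 1. Suppose that we have $F_K$ and the deleted edges of one max–min $K$-partition. For $q\le K$, Lemma 3.1 gives $W_q$ in $O(K\gamma)$ time.

If $W_q=W_K$, any $q-1$ of the stored edges define a max–min $q$-partition. Otherwise cross all segments at $\lambda=W_q$. Each segment has at most one cut, so this lists all cuts from the bottom up. The proof of Lemma 2.1(i) then gives the partition.

In either case, crossing the segments with strict comparisons lists the cuts of the strict scan at $W_q$. Hence $F_q$ and a max–min $q$-partition are both obtained in $O(K\gamma)$ time.

Let $K_0$ be the largest power of two not exceeding $\max(1,n/\gamma)$. Compute $W_{K_0}$ by the linear algorithm [5, 6]. Two scans of $T$ then supply an optimal $K_0$-partition and the cuts defining $F_{K_0}$. Derive and store the frames and partitions for $K_0/2,K_0/4,\dots,1$, each from its predecessor. The costs form a geometric series with sum $O(n)$.

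A request with $q\le K_0$ is answered from the least stored $K\ge q$, which satisfies $K<2q$. If $q>K_0$, then $n=O(q\gamma)$, and we use the linear algorithm and a scan. □

*Frames with small components.* For large $K$ we use a frame with fewer segments and nonconstant tables. Put $\ell=\lceil n^{1/3}\rceil$, and scan $T$ at $\ell$ with all weights replaced by $1$. Mark the cut vertices, the root, and their lowest common ancestors. There are $O(n^{2/3})$ segments, and every component of $T-X$ has fewer than $\ell$ vertices. Now restore the weights and take the floor to be $W_K$.

**LEMMA 3.2.** *Given $W_K$, this frame can be constructed in $O((\ell^2K+\ell n)\log n)$ time.*

PROOF. A component $C$ of $T-X$ is either a subtree pendant at a marked vertex, or an unmarked segment together with its pendant subtrees. Let $c=c(C)$ be the value of $f_C$ just above $W_K$. The components are disjoint, so Lemma 2.1(i) gives
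$$\sum_C c(C)<K. \tag{1}$$

Put $p=|C|(c+1)$. Let $S$ be any connected subset of $C$, rooted at its top vertex. For $\lambda>W_K$ we have $f_S\le c$, so by Lemma 2.1(ii),
$$(f_S,R_S)\text{ has at most }(c+1)(|S|+1)\text{ steps}. \tag{2}$$
We store step functions as sorted arrays, merging equal adjacent steps. We show that $C$ can be processed in $O(|C|\,p\log n)$ time.

*Pendant subtrees.* For each vertex $v$ in a pendant subtree, compute as functions of $\lambda$ its residual and the number of cuts in the subtree rooted at $v$. To do so, merge and add the functions of its sons. On a step where their residuals sum to $r$, the vertex is cut exactly when $\lambda\le w(v)+r$, so the step splits into at most two. Each function has $O(p)$ steps by (2) and takes part in one merge. The total time is $O(|C|\,p\log n)$.

The tables $h$ and $A_1$ of a marked vertex are obtained by one further merge. Its cost, $O(\log n)$ per step, is charged to the components pendant at that vertex. Its remaining entry is $(N_1,E_1)=(1,1)$.

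*Sums along an unmarked segment.* The pendant subtrees of the segment are disjoint, so by (2) their roots have $O(p)$ steps altogether. On each of the resulting $O(p)$ intervals, write out $h,A_1,\dots,A_s$. This takes $O(|C|\,p)$ time.

*Next cuts.* Let $\mathrm{next}_i(\lambda)$ be the least $j>i$ with $A_j-A_i\ge\lambda$, or $s+1$ if there is none. The function $h$ is nonincreasing and at most $c$, so it has at most $c+1$ steps.

On one step of $h$, each pendant subtree has a constant number of cuts. By Lemma 2.1(ii) the effective weights are nonincreasing there, so $\mathrm{next}_i$ is nondecreasing. Thus $\mathrm{next}_i$ has at most $(c+1)s\le p$ steps in all.

On an interval where the $A_j$ are constant, the breakpoints of $\mathrm{next}_i$ are among the sorted numbers $A_j-A_i$, and each is found by binary search. Hence $\mathrm{next}_i$ is computed in $O(p\log n)$ time.

*Last cuts.* For $i=s,s-1,\dots,1$, use the recurrence
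$$(N_i,E_i)=\begin{cases}(1,i)&\text{if }\mathrm{next}_i=s+1,\\ (N_j+1,E_j)&\text{if }\mathrm{next}_i=j\le s.\end{cases}$$
On each step of $\mathrm{next}_i$, locate and copy the relevant part of the array for $j$. Every breakpoint copied from the interior of such a step is a breakpoint of $(N_i,E_i)$. It therefore suffices to show that $(N_i,E_i)$ has $O(p)$ steps.

For $i<s$, let $S$ consist of $v_{i+1},\dots,v_s$ and their pendant subtrees. The set $R_S$ determines $E_i$. Also, $N_i-1$ equals $f_S$ minus the number of cuts in those pendant subtrees, and that number changes at most $c$ times. The required bound follows from (2).

By (1), the total time over all components is
$$O\Big(\sum_C|C|^2(c(C)+1)\log n\Big)=O((\ell^2K+\ell n)\log n).$$
The last bound also covers marking the vertices and sorting all the breakpoints. □

PROOF OF THEOREM 2. If $K\le n^{2/3}$, apply Theorem 1 to each $q\le K$. Otherwise compute $W_K$ in linear time and build the frame of Lemma 3.2. Since $K>n^{2/3}$, this takes $O(Kn^{2/3}\log n)$ time. The floor is at most $W_q$ for every $q\le K$, so Lemma 3.1 gives each $W_q$ in $O(n^{2/3}\gamma)$ time. □

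## 4. A Reduction from Formula Satisfiability

In this section we prove Theorem 3. The auxiliary notation is independent of that in Sections 2 and 3.

The values $W_1,\dots,W_K$ determine $f(\lambda)$ whenever $f(\lambda)\le K$. We construct a tree in which each of many values of $\lambda$ encodes an assignment to some of the variables. The scan at that value then tries all assignments to the others.

Let $\Phi$ be a formula with $V$ variables, with negations moved to the literals and with $s=|\Phi|$ occurrences of literals. We first evaluate it by a program acting on one integer, the *flag*. There are two instructions:

- $\mathrm{UP}(c,\psi)$, where $0\le c\le s$ and $\psi$ is a literal or a constant. If the flag is $c$ and $\psi$ is true, the flag becomes $c+1$; otherwise it is unchanged.
- $\mathrm{DEC}$, which subtracts $1$ from the flag.

**LEMMA 4.1.** *There is a program of length $O(s^3)$ that takes flag $s$ to $s$, and takes flag $0$ to $s$ if $\Phi$ is true and to $0$ otherwise. In both cases the flag remains in $\{0,\dots,s+1\}$.*

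PROOF. For $0\le c<s$, let $\mathrm{DOWN}(c)$ consist of $\mathrm{UP}(j,\text{true})$ for $j=s,s-1,\dots,0$ with $j=c+1$ omitted, followed by $\mathrm{DEC}$. On $\{0,\dots,s\}$ it takes $c+1$ to $c$ and fixes all other values. Intermediate values lie in $\{0,\dots,s+1\}$.

For a subformula $\Psi$ and $0\le c\le s-|\Psi|$, we construct a program $P(\Psi,c)$ of UP and DOWN operations with two properties. It fixes all flags of $\{0,\dots,s\}$ outside $[c,c+|\Psi|)$. It takes $c$ to $c+|\Psi|$ if $\Psi$ is true, and to $c$ otherwise.

- For a literal, use $\mathrm{UP}(c,\Psi)$.
- For $\Psi_1\wedge\Psi_2$, use $P(\Psi_1,c)$, then $P(\Psi_2,c+|\Psi_1|)$, and then the DOWN operations that carry $c+|\Psi_1|$ to $c$.
- For $\Psi_1\vee\Psi_2$, for $i=1,2$ in turn, use $P(\Psi_i,c)$ followed by the unconditional UP instructions that carry $c+|\Psi_i|$ to $c+|\Psi|$.

Both properties follow by induction. Each gate contributes $O(s^2)$ instructions, so $P(\Phi,0)$ is the required program. □

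*Encoding assignments.* Put $\beta=\max(0,3\kappa-2)$ and $\mu=\lceil V/(4+\beta)\rceil$. Adding dummy variables if necessary, divide the variables into groups $V_1,V_2,V_3,V_4$ of sizes $\mu,\mu,\lceil\beta\mu\rceil,2\mu$. We may assume that $\mu$ is large. We write $O^*(2^{c\mu})$ for $2^{c\mu+o(\mu)}s^{O(1)}$.

Let $e=\lceil\log\mu\rceil$. By the prime number theorem we can choose $\lceil\mu/e\rceil$ distinct primes between $2^e$ and $2^{e+1}$. Their product $M$ satisfies $2^\mu\le M\le2^{\mu+o(\mu)}$. Give each variable of $V_1$ its own pair $(\pi,i)$, where $\pi$ is one of these primes and $0\le i<e$. Do the same for $V_2$. Put $A=2^{|V_3|}$.

A *probe* is a triple of integers $(\alpha,u,x)$ with $0\le\alpha<A$ and $0\le u,x<M$. It assigns truth values as follows:

- A variable of $V_1$ with pair $(\pi,i)$ receives bit $i$ of $x\bmod\pi$.
- A variable of $V_2$ with pair $(\pi,i)$ receives bit $i$ of $(x+u)\bmod\pi$.
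- The variables of $V_3$ receive the bits of $\alpha$.

There are $Q=AM^2$ probes. By the Chinese remainder theorem, every assignment to $V_1\cup V_2\cup V_3$ arises from one of them.

Concatenate one copy of the program of Lemma 4.1 for each assignment to $V_4$, substituting constants for the literals of $V_4$. Insert idle instructions $\mathrm{UP}(0,\text{false})$ so that a variable with prime $\pi$ is read only at times $t\equiv0\pmod\pi$ if it lies in $V_1$, and only at times $t\equiv1\pmod\pi$ if it lies in $V_2$. The resulting program has $\tau=O^*(2^{2\mu})$ instructions.

For a given probe, let $\phi_t$ be the flag after instruction $t$, with $\phi_0=0$. Then $\Phi$ is satisfiable if and only if $\phi_\tau\ne0$ for some probe.

Let $\theta_0,\theta_1,\ldots=0,\frac12,\frac14,\frac34,\dots$ be the van der Corput sequence, in which $\theta_j$ is obtained by reflecting the binary digits of $j$ about the binary point. For a probe, put $z=\alpha M+u$ and
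$$y_t=x+tz-M\sum_{j=0}^{t-1}\lfloor z/M+\theta_j\rfloor\qquad(0\le t\le\tau).$$

**LEMMA 4.2.** *We have $y_t\equiv x+tu\pmod M$ and $|y_t|\le Y$, where $Y=M(2+\lceil\log\tau\rceil)$.*

PROOF. The congruence is immediate. Divide $\{0,\dots,t-1\}$ into at most $1+\log\tau$ blocks, each of some length $2^k$ and starting at a multiple of $2^k$. On such a block the $\theta_j$ are the numbers $\eta+i/2^k$, $0\le i<2^k$, for some $0\le\eta<2^{-k}$.

By Hermite's identity, the block contributes $\lfloor2^k(z/M+\eta)\rfloor$ to the sum. This differs from $2^kz/M$ by less than $1$. Adding over the blocks gives the bound. □

If instruction $t$ reads a literal of $V_3$, let $b_t\in\{0,1\}$ be its truth value. Otherwise, and for $t=0$, let $b_t=0$. By Lemma 4.2 and the placement of the idle instructions, the condition of an UP instruction at time $t$ equals $\psi_t(y_t,b_t)$, for an explicit Boolean function $\psi_t$ that does not depend on the probe. Let $d_t=1$ if instruction $t$ is DEC, and $d_t=0$ otherwise.

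Define the constants
$$G=s+2,\qquad B=G(2Y+2),\qquad R=2GAM+3B,\qquad D=10RQ,$$
and for each probe put
$$\Lambda=D+2Gz,\qquad \lambda=\Lambda-x/M,\qquad o_t=G(2y_t+b_t).$$
Distinct probes have distinct values $\lambda$, all in $(D-1,D+R-1]$. We identify each probe with its value. An integer is at least $\lambda$ exactly when it is at least $\Lambda$. As $\lambda$ increases, $z$ does not decrease.

Consider the following integer functions of the probe:
$$H_0=\Lambda-B-o_0,\qquad H_{\tau+1}=\Lambda-B+o_\tau,$$
$$H_t=\Lambda-2B-o_t+o_{t-1}+d_t\qquad(1\le t\le\tau).$$
For $1\le t\le\tau$, substitution gives
$$H_t=D-2B+2GM\lfloor z/M+\theta_{t-1}\rfloor-G(b_t-b_{t-1})+d_t .$$
The floor is nondecreasing with values in $\{0,\dots,A\}$, and the bits depend only on $\alpha$. So this function changes at most $2A$ times as $\lambda$ runs through the probes in increasing order. The functions $H_0$ and $H_{\tau+1}$ change fewer than $Q$ times. All the functions satisfy $|H_t-D|\le R$.

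**LEMMA 4.3.** *Let $H$ be an integer function of the probe with $|H-D|\le R$ and with $j$ changes. A vertex can be given a nonnegative weight and at most one subtree, with $O(j)$ vertices all of degree at most three, so that at every probe $\lambda$ its weight plus the residual of the subtree equals $H(\lambda)$. The number of cuts in the subtree is $2j$ plus the number of changes that occur after $\lambda$.*

PROOF. Suppose that $H$ changes by $\Delta$ between a probe $a$ and the next probe. Then $|\Delta|\le2R$. Take two paths whose weights, listed from the leaf upward, are
$$(a,\;3R)\qquad\text{and}\qquad(a,\;D-1,\;3R+\Delta).$$
At a probe $\lambda\le a$, the first path has one cut and residual $3R$, and the second has two cuts and residual $0$. At a probe $\lambda>a$, the first has one cut and residual $0$, and the second has one cut and residual $3R+\Delta$.

Attach the tops of these $2j$ paths to distinct vertices of a path of zero weights. Make the top of that path a son of the given vertex. The residuals total at most $5RQ<D-1$, so no zero-weight vertex is cut.

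Give the vertex the weight $H(\lambda_1)-3Rj$, where $\lambda_1$ is the least probe. This is at least $D-R-3RQ\ge0$. Its sum with the residuals is $H(\lambda)$ at every probe. □

*The tree.* The tree has a main path consisting, from the bottom up, of stages $0,\dots,\tau$ followed by one last vertex.

The vertices of a stage are labeled by the integers from $-B$ to $B$ in increasing order, with some labels omitted. If instruction $t$ is $\mathrm{UP}(c,\psi)$, stage $t$ omits the labels
$$G(2y+b)+c\qquad\text{with }|y|\le Y,\ b\in\{0,1\},\ \psi_t(y,b)\text{ true}.$$
The other stages omit nothing.

The vertex labeled $-B$ in stage $t$ realizes $H_t$ by Lemma 4.3. Every other vertex of the stage has weight equal to its label minus the preceding label. The last vertex of the main path realizes $H_{\tau+1}$.

**LEMMA 4.4.** *In the scan at a probe, stage $t$ has exactly one cut, at label $o_t+\phi_t$. The last vertex of the main path is cut if and only if $\phi_\tau=0$.*

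PROOF. By Lemma 4.2, the numbers $o_t+\phi$ with $0\le\phi<G$ lie strictly between $-B$ and $B$. After a cut at label $p$, the rest of the stage weighs $B-p\le2B<\lambda$. So there is no second cut, and the stage passes $B-p$ upward.

In stage $0$, the weight accumulated at label $p$ is $H_0+p+B=\Lambda+p-o_0$. The cut is therefore at $o_0$.

For $t\ge1$, induction shows that the weight accumulated at label $p$, up to the first cut, is
$$(B-o_{t-1}-\phi_{t-1})+H_t+(p+B)=\Lambda+p-(o_t+\phi_{t-1}-d_t).$$
The cut falls at the least label present that is at least $o_t+\phi_{t-1}-d_t$. For DEC this is $o_t+\phi_t$. For $\mathrm{UP}(c,\psi)$, the label $o_t+\phi_{t-1}$ is omitted exactly when $\phi_{t-1}=c$ and $\psi$ is true, and in that case the next integer is present. Again the cut is at $o_t+\phi_t$.

The last vertex accumulates $(B-o_\tau-\phi_\tau)+H_{\tau+1}=\Lambda-\phi_\tau$. It is cut exactly when $\phi_\tau=0$. □

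PROOF OF THEOREM 3. By Lemmas 4.3 and 4.4, at every probe
$$f(\lambda)=\tau+1+U(\lambda)+[\phi_\tau=0], \tag{3}$$
where $U(\lambda)$ counts the cuts in the subtrees of Lemma 4.3, and the bracket is $1$ or $0$ according as its condition holds or fails. The number $U(\lambda)$ can be read from the sorted list of all changes of the $H_t$.

There are $O(\tau A+Q)$ such changes. Hence $f(\lambda)\le K^*$ at every probe, for a known $K^*=O^*(2^{(2+\beta)\mu})$.

The tree has maximum degree three, and its number of vertices is
$$O(\tau(B+A)+Q)=O^*(2^{3\mu}).$$
It can be built in time $O^*(2^{(3+\beta)\mu})$, by evaluating the floors in the definition of $y_t$ for all $t$ and $z$.

Add a path of zero weights above the root, if necessary, until $\lfloor n^\kappa\rfloor\ge K^*$. This does not change $f$ at any probe. Since $(2+\beta)/\kappa\ge3$, we have $n=O^*(2^{(2+\beta)\mu/\kappa})$. Multiplying all weights and probes by $M$ makes them integers of size $O(DM)$. This is polynomial in $n$, because $G,A,M\le B\le n$.

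Run the assumed algorithm. By Lemma 2.1, $f(\lambda)$ at a probe is the number of $q\le K$ with $W_q\ge\lambda$, which is found by binary search. Equation (3) then shows whether some probe has $\phi_\tau\ne0$, that is, whether $\Phi$ is satisfiable.

Put $\sigma=\kappa+\min(\kappa,2/3)$. Since $\sigma>1$, we may assume that $\sigma-\varepsilon>1$. The choice of $\beta$ gives $\sigma(2+\beta)/\kappa=4+\beta$. The total time is therefore
$$O^*(2^{(3+\beta)\mu})+O(n^{\sigma-\varepsilon})=O^*(2^{(3+\beta)\mu})+O^*(2^{(4+\beta-3\varepsilon)\mu}).$$
As $(4+\beta)\mu\le V+5$, this is at most $2^{(1-\delta)V}s^{O(1)}$ for some $\delta>0$. □
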